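# A Condorcet Paradox for Model Assessment and Selection under Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unknown temporal distribution shift, two models can be compared almost as accurately as if the best look-back window for that pair were known. We ask whether such comparisons can be merged into one set of scores, or one selected model, without losing this accuracy. They cannot. With $t$ samples, the unavoidable inflation of the oracle bound jumps from at most logarithmic for two models to order $t^{1/3}$ for three. We determine it for every number $m$ of models, up to a logarithmic factor that does not involve $t$. The matching algorithms use a spanning tree for assessment and a lottery on a digraph without short cycles for selection. Selection also has a sharp confidence threshold: for odd $m$, the inflation is at most logarithmic at confidence levels below $(m+1)/(2m)$ and polynomial above.

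## 1 Introduction

When the data distribution changes over time, the amount of history that is useful for comparing two models depends on the two models. Two variants of one architecture may keep a constant performance gap for years, while the gap to a third model changes every month. Han, Huang and Wang (2024) give a rolling window method that exploits this. Its error on a pair is governed by the drift and variance of that pair's loss difference alone. For more than two models they combine comparisons in a tournament, but the resulting guarantee depends on the drift of the entire regression function.

It is natural to hope that the pair-specific guarantee survives. Without drift it does: sample averages estimate each gap at its own noise level, and their minimizer has regret controlled by its own comparison with the best model. With drift, however, comparisons made on different windows need not be transitive. We show that this is an information-theoretic obstruction and determine its size.

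**Main contributions.** We call the smallest achievable inflation of the pair-specific oracle bound the *price of pairwise adaptivity*. Let $\delta$ be the failure probability.

- (Model assessment) For $m\ge3$ and $\delta\le 1/4$, the price of scores whose differences estimate all gaps is $\min\{(m^2t)^{1/3},t^{1/2}\}$, up to a factor $O(\log(m/\delta))$.
- (Model selection) The same formula holds for selection, with $m$ replaced by $\min\{m,1/\delta\}$. In particular, confidence can cost a power of $1/\delta$.
- (Confidence threshold) For every $m$ we identify a constant $\delta_m$ such that the price of selection is $O(\log t)$ for $\delta>\delta_m$ and polynomial in $t$ for $\delta<\delta_m$. For odd $m$ it equals $(m-1)/(2m)$.

We also treat the weaker benchmark that ignores variances. There the two prices are $\min\{m,t^{1/4}\}$ and $\min\{m,1/\delta,t^{1/4}\}$, up to logarithmic factors.

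**Related works.** The closest work is Han, Huang and Wang (2024), whose two-model bound is our benchmark. Capponi et al. (2025) also give each comparison its own window and merge the results by elimination. Our lower bounds apply to every way of merging. Mazzetto and Upfal (2023) and Baby et al. (2025) adapt to unknown drift over a function class, with bounds involving the largest drift in the class. Our upper bounds involve only the pair concerned.

Our window tests follow Lepski (1990). Adaptation can cost more than a logarithm even for one linear functional (Cai and Low, 2005). Here every functional is easy by itself, and the cost comes from making the answers agree. Hanneke and Kpotufe (2022) show that adaptation to multiple sources can fail unless a ranking of the sources is given. In our problem time supplies the ranking, but different pairs need different cutoffs.

Several tools come from social choice. The lottery we use is the digraph lottery of Kizilkaya, Kalayci, Kempe and Micha (2026), which extends a rule of Anshelevich and Postl (2017). Kizilkaya et al. also relate its value to the Caccetta–Häggkvist problem, and Lemma 4.1 below is not new. Our threshold proof realizes an arbitrary tournament by drifting environments, in analogy with McGarvey's (1953) theorem for elections.

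**Outline.** Section 2 defines the prices. Sections 3 and 4 determine them for assessment and selection. Section 5 lists what remains open. Proofs not given in the text are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $c,C_0$ for positive universal constants. A *sign* is a $\{-1,1\}$-valued random variable. In a digraph, $N^+(s)=\{r:s\to r\}$ and $N^-(r)=\{s:s\to r\}$. A *tournament* is a digraph with exactly one arc between any two distinct vertices.

## 2 Problem Setup

Fix models $f_1,\dots,f_m$ with $m\ge2$, and a loss $\ell$ with values in $[0,1]$. We observe independent samples $z_j\sim\mathcal P_j$ for $j\in[t]$, and set $L_j(f)=\mathbb E\,\ell(f,z_j)$. An *environment* specifies the laws of the loss vectors $(\ell(f_r,z_j))_{r\in[m]}$, which may be arbitrary distributions on $[0,1]^m$.

For a pair $(r,s)$, the true gap at time $j$ and the empirical gap on window $k$ are
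$$
\Delta_j(r,s)=L_j(f_r)-L_j(f_s),\qquad D_k(r,s)=\frac1k\sum_{j=t-k+1}^t[\ell(f_r,z_j)-\ell(f_s,z_j)].
$$
We omit $(r,s)$ when the pair is clear. Let $V_k=\operatorname{var}(kD_k)$ and
$$
\phi_k=\max_{t-k<j\le t}|\Delta_j-\Delta_t|,\qquad \psi_k=\frac{\sqrt{V_k}+1}{k},\qquad \varepsilon(r,s)=\min_{k\in[t]}\{\phi_k+\psi_k\}.
$$
Both $\phi_k$ and $k\psi_k$ are nondecreasing in $k$, and
$$
|\mathbb ED_k-\Delta_t|\le\phi_k,\qquad \psi_k\ge 1/k,\qquad \psi_n\le (t/n)\,\psi_k\quad\text{for } n\le k\le t. \tag{1}
$$

The benchmark $\varepsilon$ is attainable for each pair separately. Han, Huang and Wang (2024, Section 3 and Appendix A.4) construct, for any $\beta\in(0,1)$, an estimator $\widehat\Delta(r,s)$ such that
$$
\mathbb P\Big(|\widehat\Delta(r,s)-\Delta_t(r,s)|\le C_0\log(6t/\beta)\,\varepsilon(r,s)\Big)\ge1-\beta. \tag{2}
$$
Choosing between the two models by the sign of $\widehat\Delta$ gives the same bound on the regret. We consider the two corresponding problems for $m$ models.

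**Problem 1 (Model assessment).** Output scores $\widehat L_1,\dots,\widehat L_m$ such that, with probability at least $1-\delta$,
$$
|\widehat L_r-\widehat L_s-\Delta_t(r,s)|\le K\,\varepsilon(r,s)\qquad\text{for all } r,s.
$$

**Problem 2 (Model selection).** Output an index $\widehat r$ such that, for each minimizer $r^*$ of $L_t(f_r)$, with probability at least $1-\delta$,
$$
L_t(f_{\widehat r})-L_t(f_{r^*})\le K\,\varepsilon(\widehat r,r^*).
$$

The prices $K_{\rm as}$ and $K_{\rm sel}$ are the infima of those $K$ for which some algorithm, possibly randomized, solves the respective problem in every environment. They depend on $(m,t,\delta)$. We define $\bar K_{\rm as}$ and $\bar K_{\rm sel}$ in the same way from the *variance-free* benchmark
$$
\bar\varepsilon(r,s)=\min_{k\in[t]}\{\phi_k+k^{-1/2}\}.
$$
The answers are expressed through
$$
\Gamma(x)=\min\{(x^2t)^{1/3},t^{1/2}\},\qquad \bar\Gamma(x)=\min\{x,t^{1/4}\},
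$$
and the logarithmic factors $\Lambda=\log(8m^2/\delta)$ and $\bar\Lambda=\log(4m^2t/\delta)$.

**Remark 2.1 (Batches).** Treating each sample of a batch as its own period only adds candidate windows. Our upper bounds therefore hold for batched data, with $t$ the total sample size.

## 3 Model Assessment

We start from two standard concentration bounds. See Appendix A.1 for the proof.

**Lemma 3.1.** *Fix a pair, $n\in[t]$ and $x\ge1$. Each of the following holds with probability at least $1-2e^{-x}$:*
$$
|D_n-\mathbb ED_n|\le2x\psi_n,\qquad\qquad \max_{k\le n}k|D_k-\mathbb ED_k|\le\sqrt{2nx}.
$$

Scores have only $m-1$ free differences, so we must decide which comparisons to trust. Algorithm 1 trusts those that appear stable for the longest time.

> **Algorithm 1: Spanning Tree of Rolling Windows**
>
> **Input:** Data, a cap $n\in[t]$, tolerances $b_1\ge\dots\ge b_n>0$.
>
> 1. For each pair, let $\tau(r,s)$ be the largest $k\le n$ such that $|D_i(r,s)-D_k(r,s)|\le3b_i$ for all $i\le k$.
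> 2. Find a maximum-weight spanning tree of the complete graph on $[m]$ with weights $\tau$.
> 3. Set $\widehat L_1=0$, and set $\widehat L_r-\widehat L_s=D_{\tau(r,s)}(r,s)$ on every tree edge.
>
> **Output:** $\widehat L_1,\dots,\widehat L_m$.

We use two tunings, the first with a parameter $x\in[1,t^{1/4}]$:
$$
n=\lceil(t/x)^{2/3}\rceil,\qquad b_k=\sqrt{2n\Lambda}\,/\,k; \tag{T1}
$$
$$
n=t,\qquad b_k=\sqrt{2\bar\Lambda/k}. \tag{T2}
$$

**Theorem 3.1 (Oracle inequality).** *For all $m\ge2$, $t\ge1$ and $\delta\in(0,1)$,*
$$
K_{\rm as}\le12\Lambda\,\Gamma(m),\qquad \bar K_{\rm as}\le9\sqrt{\bar\Lambda}\;\bar\Gamma(m).
$$
*If $m\le t^{1/4}$, Algorithm 1 attains the first bound under (T1) with $x=m$, and the second under (T2). Otherwise, average losses over the last $\lceil\sqrt t\rceil$ periods attain both.*

**Example 3.1 (A stable pair among unstable models).** Suppose $\Delta_j(1,2)$ is constant, while $L_j(f_1)$ and $\Delta_j(3,1)$ each alternate between two fixed distinct values. A bound based on the drift of individual losses, or on the largest drift over all pairs, is then of constant order. Algorithm 1 under (T2) estimates $\Delta_t(1,2)$ with error $O(m\sqrt{\bar\Lambda/t})$, without being told which pair is stable.

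The polynomial factors in Theorem 3.1 are necessary. The proof is in Appendix A.3.

**Theorem 3.2 (Lower bound).** *For all $m\ge3$, $t\ge1$ and $\delta\le1/3$,*
$$
K_{\rm as}\ge c\,\Gamma(m),\qquad \bar K_{\rm as}\ge c\,\bar\Gamma(m).
$$
*This holds even if the environment has at most one change point, at a known time.*

Theorem 3.1 rests on the following deterministic lemma. Appendix A.2 completes its proof.

**Lemma 3.2.** *Suppose $|D_k-\mathbb ED_k|\le b_k$ for all pairs and all $k\le n$. Then for every pair and every $k\in[t]$, Algorithm 1 satisfies*
$$
|\widehat L_r-\widehat L_s-\Delta_t|\le
\begin{cases}6m(\phi_k+b_k),&k\le n,\\ 6m\phi_k+|D_n-\mathbb ED_n|,&k>n.\end{cases}
$$

*Proof.* Write $\tau=\tau(r,s)$. Every edge $e$ on the tree path from $r$ to $s$ has $\tau(e)\ge\tau$, since otherwise exchanging $e$ for $\{r,s\}$ would give a heavier tree. Orient the edges along the path. Empirical gaps on a common window telescope, so
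$$
|\widehat L_r-\widehat L_s-D_\tau(r,s)|\le\sum_e|D_{\tau(e)}(e)-D_\tau(e)|\le3(m-1)b_\tau. \tag{3}
$$

If $k\le\tau$, then $|D_\tau-\Delta_t|\le|D_\tau-D_k|+|D_k-\Delta_t|\le\phi_k+4b_k$. By (3), the total error is at most $\phi_k+(3m+1)b_k$.

If $k>\tau$ and $\tau<n$, then window $\tau+1$ fails the test in Step 1. Hence for some $i\le\tau$,
$$
3b_i<|D_i-D_{\tau+1}|\le2\phi_k+2b_i,
$$
which gives $b_\tau\le b_i<2\phi_k$. The total error is at most $3(m-1)b_\tau+\phi_\tau+b_\tau\le6m\phi_k$.

If $k>\tau=n$, all edges on the path use window $n$, so $\widehat L_r-\widehat L_s=D_n$. The error is at most $\phi_k+|D_n-\mathbb ED_n|$. ∎

**Remark 3.1 (The price is due to adaptation).** Suppose each value $\varepsilon(r,s)$ and its minimizing window were revealed. By Lemma 3.1, with probability at least $1-\delta$, every true gap lies within $2\Lambda\varepsilon(r,s)$ of the empirical gap on that window. Any scores whose differences lie in all these intervals solve Problem 1 with $K=4\Lambda$, and their minimizer solves Problem 2. The estimator in (2) has the right accuracy, but it does not come with intervals of the right length. Low (1997) describes this general phenomenon.

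## 4 Model Selection

Selection asks for much less than assessment: one index, judged against the best model only. We first show that the obstruction persists, then determine the price, and finally locate the confidence level at which it disappears.

### 4.1 Warmup: Three Classifiers

Let $\gamma\in(0,1/4]$. In every period, the covariate $x$ takes the values $1,2,3$ with probabilities $\gamma,1-2\gamma,\gamma$. Let $y\in\{0,1\}$ and $f_r(x)=\mathbf 1\{x=r\}$, and use the squared loss, which here equals the zero-one loss. Then
$$
L(f_r)=\mathbb Ey+\mu_r,\qquad \mu_r=\mathbb E[\mathbf 1\{x=r\}(1-2y)].
$$
Every vector $\mu$ with $|\mu_r|\le\mathbb P(x=r)$ determines a distribution of $(x,y)$. Take
$$
O=(-\gamma,0,\gamma),\qquad R_\pm=(\gamma,\pm2\gamma,-\gamma),
$$
and form three environments.

| | First $t-n$ periods | Next $n-1$ | Last | Best model | Forbidden model | Their gap |
|---|---|---|---|---|---|---|
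| I | $O$ | $R_+$ | $O$ | $f_1$ | $f_2$ | $\gamma$ in all $t$ periods |
| II | $O$ | $R_-$ | $R_-$ | $f_2$ | $f_3$ | $\gamma$ in all $t$ periods |
| III | $O$ | $R_+$ | $R_+$ | $f_3$ | $f_1$ | $2\gamma$ in the last $n$ periods |

In each row, the forbidden model loses to the best model by a stable margin. In III a short window suffices to detect this, because $f_1$ and $f_3$ rarely disagree. Yet the three environments are hard to distinguish when $\gamma\sqrt n$ is small, and every model is forbidden in one of them.

**Proposition 4.1.** *Let $\delta<1/3$. For suitable $n$ and $\gamma$, any algorithm solving Problem 2 in these three environments has $K\ge(1-3\delta)t^{1/6}/36$.*

The proof is in Appendix B.1. This example is a bounded regression problem without covariate shift. It is consistent with the tournament guarantee of Han, Huang and Wang (2024), which charges for all drift in the regression function.

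### 4.2 Selection from Multiple Candidates

Suppose a digraph $G$ on $[m]$ contains the arc $s\to r$ whenever choosing $r$ would violate the oracle inequality against $s$. Drawing $\widehat r$ from a distribution $\pi$ then fails against $s$ with probability at most $\pi(N^+(s))$. This leads to the value
$$
\operatorname{val}(G)=\min_\pi\max_s\pi(N^+(s))=\max_q\min_r q(N^-(r)), \tag{4}
$$
where $\pi$ and $q$ range over distributions on $[m]$. The equality is the minimax theorem. A minimizer $\pi$, which we call an *optimal lottery*, can be found by linear programming.

**Lemma 4.1.** *If $G$ is acyclic, then $\operatorname{val}(G)=0$. If $G$ has no directed cycle of length at most $g$, then $\operatorname{val}(G)\le2/g$. If $G$ is a tournament, then $\operatorname{val}(G)\le(m-1)/(2m)$, with equality when all in-degrees are equal.*

Appendix B.2 derives this from a theorem of Chvátal and Szemerédi. The statistical task is to build a digraph that contains all the necessary arcs and has no short cycle.

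> **Algorithm 2: Lottery over Rolling Window Comparisons**
>
> **Input:** Data, a cap $n\in[t]$, tolerances $b_1,\dots,b_n>0$, an integer $g\ge2$.
>
> 1. Draw an arc $s\to r$ if some $k\le n$, called a *witness*, satisfies both of the following:
>    - $D_i(r,s)\ge-b_i$ for all $i\le k$;
>    - $D_k(r,s)>gb_k$ if $k<n$, or $D_n(r,s)>0$ if $k=n$.
> 2. Compute an optimal lottery $\pi$ for this digraph.
>
> **Output:** $\widehat r\sim\pi$.

**Lemma 4.2.** *For any data, the digraph in Algorithm 2 has no directed cycle of length at most $g$.*

*Proof.* Given such a cycle, choose a witness for each arc, and let $k$ be the smallest. The values $D_k(r,s)$ over the arcs $s\to r$ of the cycle sum to zero. If $k=n$, all of them are positive. If $k<n$, one exceeds $gb_k$ and each of the others is at least $-b_k$. Both cases are contradictions. ∎

From now on let
$$
h=\min\{m,1/\delta\},\qquad g=\min\{m,\lceil4/\delta\rceil\}.
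$$

**Theorem 4.1 (Oracle inequality).** *Let $m\ge2$, $t\ge1$, $\delta\in(0,1)$ and $K=12\Lambda\,\Gamma(h)$. If $h\le t^{1/4}$, run Algorithm 2 under (T1) with $x=h$. Otherwise, minimize the average loss over the last $\lceil\sqrt t\rceil$ periods. For each fixed $s\in[m]$, with probability at least $1-\delta$,*
$$
L_t(f_{\widehat r})-L_t(f_s)\le\min_{k\in[t]}\big\{\phi_k(\widehat r,s)+K\psi_k(\widehat r,s)\big\}. \tag{5}
$$
*In particular, $K_{\rm sel}\le12\Lambda\,\Gamma(h)$. Using (T2) in place of (T1) gives $\bar K_{\rm sel}\le9\sqrt{\bar\Lambda}\;\bar\Gamma(h)$.*

Inequality (5) is stronger than Problem 2 requires. It holds against any fixed model, and the drift has coefficient one. Even so, it is nearly optimal for Problem 2.

**Theorem 4.2 (Lower bound).** *For all $m\ge3$, $t\ge1$ and $\delta<1/3$,*
$$
K_{\rm sel}\ge c(1-3\delta)\,\Gamma(h),\qquad \bar K_{\rm sel}\ge c(1-3\delta)\,\bar\Gamma(h).
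$$
*This holds even if the environment has at most two change points, at known times.*

The proofs are in Appendices B.3 and B.4. Together with Section 3, they show that for fixed $m\ge3$ and $\delta<1/3$, both $K_{\rm as}$ and $K_{\rm sel}$ are exactly of order $t^{1/3}$.

### 4.3 The Confidence Threshold

In Section 4.1, a uniformly random choice avoids the forbidden model with probability $2/3$. This suggests that the price may collapse at lower confidence. Define
$$
\delta_m=\max\{\operatorname{val}(T):T\text{ is a tournament on }[m]\}.
$$
By Lemma 4.1, $\delta_2=0$ and $\delta_m\le(m-1)/(2m)$. Equality holds for odd $m$, because regular tournaments then exist. The sequence is nondecreasing, since adding a vertex that loses to all others does not decrease the right side of (4).

**Theorem 4.3 (Threshold).** *Fix $m\ge2$ and $\delta\in(0,1)$.*

1. *If $\delta>\delta_m$, then $K_{\rm sel}\le C_0\log\big(3m^2t/(\delta-\delta_m)\big)$.*
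2. *If $\delta<\delta_m$, there is $c_{m,\delta}>0$ such that $K_{\rm sel}\ge c_{m,\delta}\,t^{1/(4m)}$ for all sufficiently large $t$.*
3. *If $m$ is odd and $\delta<\delta_m$, the best $K$ for which (5) can be guaranteed against $s=r^*$ with probability $1-\delta$ is of order $t^{1/3}$, with constants depending on $m$ and $\delta$.*

The proof is in Appendix B.5. The algorithm in Part 1 compares every pair using (2) and draws from an optimal lottery for the resulting tournament. Taking $\delta=1/2$ shows that, for any number of models, the pair-specific oracle inequality can be attained *in median* at price $O(\log(mt))$. No fixed confidence above $1/2$ has this property for all $m$.

## 5 Discussions

Every pair of models can be given its own look-back window at a logarithmic cost. Turning these comparisons into common scores or a confident decision costs a polynomial factor, whose order we have determined.

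Three gaps remain. First, our bounds leave a logarithmic factor in $m/\delta$, and also in $t$ for the variance-free benchmark. Second, for $1/3\le\delta<\delta_m$ we show that $K_{\rm sel}$ is polynomial, but we find its exponent only for the stronger guarantee (5) with $m$ odd. The case $\delta=\delta_m$ is also open. Third, the tight lower bounds use general bounded losses. Proposition 4.1 shows that the price stays polynomial for classification without covariate shift, but the exponent may be smaller for particular losses.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

The summands of $nD_n$ are independent and lie in $[-1,1]$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$
n|D_n-\mathbb ED_n|\le\sqrt{2V_nx}+4x/3\le2x(\sqrt{V_n}+1).
$$
The second claim is the maximal form of Hoeffding's (1963) inequality, which states that
$$
\mathbb P\Big(\max_{k\le n}k|D_k-\mathbb ED_k|>a\Big)\le2e^{-a^2/(2n)}.\qquad∎
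$$

### A.2 Proof of Theorem 3.1

Let $\mathcal E_n$ be the event that all pairs satisfy
$$
|D_n-\mathbb ED_n|\le2\Lambda\psi_n\qquad\text{and}\qquad |D_k-\mathbb ED_k|\le\sqrt{2n\Lambda}/k\quad\text{for all }k\le n.
$$
Let $\bar{\mathcal E}$ be the event that $|D_k-\mathbb ED_k|\le\sqrt{2\bar\Lambda/k}$ for all pairs and all $k\le t$. By Lemma 3.1 and a union bound, each event has probability at least $1-\delta/4$. Under (T1) we have $(t/x)^{2/3}\le n\le2(t/x)^{2/3}$, so
$$
\max\{6x\sqrt{2n\Lambda},\ 2\Lambda t/n\}\le12\Lambda(x^2t)^{1/3}=12\Lambda\,\Gamma(x). \tag{6}
$$

Suppose $m\le t^{1/4}$. Under (T1) and on $\mathcal E_n$, Lemma 3.2 and (1) bound the error of any pair by
$$
6m\phi_k+6m\sqrt{2n\Lambda}\,\psi_k\quad(k\le n),\qquad\qquad 6m\phi_k+2\Lambda(t/n)\psi_k\quad(k>n).
$$
Now apply (6) and minimize over $k$. Under (T2) and on $\bar{\mathcal E}$, Lemma 3.2 bounds the error by $6m\sqrt{2\bar\Lambda}\,\bar\varepsilon$.

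Suppose $m>t^{1/4}$, and let $n=\lceil\sqrt t\rceil$. The error is $|D_n-\Delta_t|\le2$. For $k<n$ we have $k<\sqrt t$, so the error is at most both $2\sqrt t\,\psi_k$ and $2t^{1/4}k^{-1/2}$. For $k\ge n$, it is at most $\phi_k+2\Lambda\sqrt t\,\psi_k$ on $\mathcal E_n$, and at most $\phi_k+\sqrt{2\bar\Lambda}\,t^{1/4}k^{-1/2}$ on $\bar{\mathcal E}$. Hence, on the respective events,
$$
|D_n-\Delta_t|\le2\Lambda\sqrt t\;\varepsilon,\qquad |D_n-\Delta_t|\le\sqrt{2\bar\Lambda}\,t^{1/4}\,\bar\varepsilon. \tag{7}
$$
This proves the theorem. ∎

### A.3 Proof of Theorem 3.2

**Lemma A.1.** *Let $\eta\in(0,1)$, $0\le\theta\le\eta/\sqrt n$ and $n'\le n$. The laws of $n'$ i.i.d. signs with mean $\theta$ and with mean $-\theta$ have total variation distance at most $\eta$. Equivalently, their pointwise minimum has mass at least $1-\eta$.*

*Proof.* The Hellinger affinity is $\rho=(1-\theta^2)^{n'/2}$. The total variation distance is at most $\sqrt{1-\rho^2}\le\sqrt n\,\theta$. ∎

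We use the lemma as follows. Suppose the data law in each of several environments is bounded below by one measure $\nu$. For any algorithm, define
$$
w(A)=\int\mathbb P(\text{output}\in A\mid\text{data})\,d\nu .
$$
Then $w$ has the same total mass as $\nu$, and $\mathbb P(\text{output}\in A)\ge w(A)$ in each of these environments.

**Construction.** Let $\eta\in(0,1/4]$ and $n\in[t]$, and let $p$ be odd with $3\le p\le\min\{m,5\sqrt n\}$. Set
$$
\theta=\eta/\sqrt n,\qquad\gamma=\theta/8,\qquad\bar r=\min\{r,p\}.
$$
Note that $p\gamma\le\eta\le1/4$. For $\omega\in\{-1,1\}$, environment $\mathsf E_\omega$ has losses
$$
\ell(f_r,z_j)=\begin{cases}\frac12+\bar r\gamma,&j\le t-n,\\[2pt] \frac12-\bar r\gamma+\frac14\xi_j\mathbf 1\{\bar r\text{ even}\},&j>t-n,\end{cases} \tag{8}
$$
where the $\xi_j$ are independent signs with mean $\omega\theta$. All losses lie in $[0,1]$.

Take $s<p$ and $\omega=(-1)^{s+1}$. The gap $\Delta_j(s+1,s)$ equals $\gamma$ before the change and $-\gamma+\theta/4=\gamma$ after it. This pair has $\phi_t=0$ and $V_t\le n$, so
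$$
\Delta_t(s+1,s)=\gamma,\qquad\varepsilon(s+1,s)\le2\sqrt n/t,\qquad\bar\varepsilon(s+1,s)\le t^{-1/2}. \tag{9}
$$
In both environments the pair $(1,p)$ has $\phi_n=0$ and $V_n\le1$, so
$$
\Delta_t(1,p)=(p-1)\gamma,\qquad\varepsilon(1,p)\le2/n,\qquad\bar\varepsilon(1,p)\le n^{-1/2}. \tag{10}
$$
For all these pairs, $\Delta_t/\varepsilon\ge K_0$ and $\Delta_t/\bar\varepsilon\ge\bar K_0$, where
$$
K_0=\frac\eta{16}\min\Big\{\frac tn,\ (p-1)\sqrt n\Big\},\qquad \bar K_0=\frac\eta8\min\Big\{\sqrt{t/n},\ p-1\Big\}.
$$

**Choice of $n$.** Suppose $3\le p\le3t^{1/4}$, so that $t/p\ge p^3/81\ge1/3$. For the benchmark $\varepsilon$, take $n=\lceil(t/p)^{2/3}\rceil$. Then $n\le t$, $p\le5\sqrt n$ and $n\le4(t/p)^{2/3}$. For $\bar\varepsilon$, take $n=\lceil\sqrt t\rceil$, so that $p\le3\sqrt n$. These choices give, respectively,
$$
K_0\ge\frac\eta{64}(p^2t)^{1/3},\qquad\bar K_0\ge\frac{\eta p}{36}. \tag{11}
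$$

**Conclusion.** Let $\eta=1/4$, and let $p$ be the largest odd integer at most $\min\{m,3t^{1/4}\}$. Suppose $K<K_0$. By (9) and (10), success in $\mathsf E_1$ requires $\widehat L_p<\widehat L_1$ and $\widehat L_s<\widehat L_{s+1}$ for odd $s<p$. Success in $\mathsf E_{-1}$ requires $\widehat L_s<\widehat L_{s+1}$ for even $s<p$.

No score vector meets both requirements. By Lemma A.1, the two failure probabilities sum to at least $3/4$, so one exceeds $1/3$. Thus $K_{\rm as}\ge K_0$, and likewise $\bar K_{\rm as}\ge\bar K_0$. Since $p\ge\frac35\min\{m,3t^{1/4}\}$, the theorem follows from (11). ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 4.1

Let $\eta=(1-3\delta)/3$, $n=\lceil t^{2/3}\rceil$ and $\gamma=\eta/(4\sqrt n)\ge\eta t^{-1/3}/6$. Consider the pair formed by the forbidden and the best model. In I and II it has $\varepsilon\le\psi_t\le2/\sqrt t$. In III its loss difference vanishes when $x=2$, so
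$$
\varepsilon\le\psi_n\le\sqrt{2\gamma/n}+1/n\le2/\sqrt t.
$$
If $K<\eta t^{1/6}/12$, choosing the forbidden model is therefore a failure in each environment.

Environments I and III differ only in the last period and have total variation distance $3\gamma\le\eta$. Given the covariates, II and III differ only in at most $n$ signs $1-2y$. Their means are $\pm2\gamma/(1-2\gamma)$, which are at most $\eta/\sqrt n$ in absolute value. By Lemma A.1, the distance between II and III is at most $\eta$.

The probabilities of the three outputs under III sum to one. Hence the three failure probabilities sum to at least $1-2\eta>3\delta$, a contradiction. ∎

### B.2 Proof of Lemma 4.1

An acyclic digraph has a vertex with no incoming arc. The point mass at that vertex gives value zero.

For the second claim we use the theorem of Chvátal and Szemerédi (1983): a digraph with $M$ vertices and minimum in-degree $d\ge1$ has a directed cycle of length at most $2M/(d+1)$. Suppose $v=\operatorname{val}(G)>0$. The linear program (4) has a rational maximizer $q$, with common denominator $M$ say. Replace each vertex $r$ by $Mq_r$ copies, and join copies by an arc whenever the originals are so joined. The new digraph has minimum in-degree at least $Mv$, so it has a directed cycle of length at most $2/v$. This cycle projects to a closed directed walk in $G$, which contains a directed cycle. Hence $g<2/v$.

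For a tournament and any $q$,
$$
\min_rq(N^-(r))\le\sum_rq_r\,q(N^-(r))=\frac12\Big(1-\sum_rq_r^2\Big)\le\frac{m-1}{2m}.
$$
If all in-degrees are equal, the uniform $q$ attains this bound. ∎

### B.3 Proof of Theorem 4.1

We use the events from Appendix A.2. Call $(r,s)$ *violating* if $\Delta_t>\phi_k+K\psi_k$ for some $k$. For such a $k$, (1) gives
$$
\mathbb ED_i(r,s)>K\psi_k\qquad\text{for all }i\le k. \tag{12}
$$

Suppose $h\le t^{1/4}$ and $\mathcal E_n$ holds. Since $g+1\le6h$, (6) gives $K\ge(g+1)\sqrt{2n\Lambda}$ and $K\ge2\Lambda t/n$. For a violating pair, (12) implies $D_i\ge-b_i$ for all $i\le\min\{k,n\}$. Moreover:

- if $k<n$, then $D_k>K/k-b_k\ge gb_k$;
- if $k\ge n$, then $D_n>K\psi_k-2\Lambda\psi_n\ge0$ by (1).

Thus $s\to r$ is an arc, with witness $\min\{k,n\}$. By Lemmas 4.1 and 4.2, the digraph has value zero if $g=m$, and value at most $\delta/2$ otherwise. For fixed $s$, the probability that $(\widehat r,s)$ is violating is therefore at most $\delta/4+\delta/2$.

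Under (T2) and on $\bar{\mathcal E}$, the same argument shows that $\Delta_t>\phi_k+(g+1)b_k$ makes $k$ a witness. This gives $\bar K_{\rm sel}\le6h\sqrt{2\bar\Lambda}$.

Now suppose $h>t^{1/4}$, and let $n=\lceil\sqrt t\rceil$. A violation with $k<n$ is impossible because $K\psi_k>1$. On $\mathcal E_n$, a violation with $k\ge n$ implies $D_n(r,s)>0$ as above, so $r$ is not the empirical minimizer. The variance-free bound follows from $D_n(\widehat r,s)\le0$ and (7). ∎

### B.4 Proof of Theorem 4.2

We modify the last period so that any prescribed model becomes the best. Given $d\in[0,\eta]^m$, to *end an environment with $d$* means to replace its last loss vector by $\zeta d/\eta$, where $\zeta$ is an independent Bernoulli variable with mean $\eta$. Then $L_t(f_r)=d_r$, and the last period contributes at most $1$ to each $V_k$. With probability $1-\eta$ we have $\zeta=0$, and the last loss vector is zero whatever $d$ is.

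Let $\eta=(1-3\delta)/5$, and let $p$ be the largest odd integer at most
$$
\min\big\{m,\ 3t^{1/4},\ \max\{3,1/(2\delta)\}\big\}.
$$
Choose $n$ and $\gamma$ as in Appendix A.3. For $s\in[p]$, let $\mathsf F_s$ be the environment $\mathsf E_\omega$ with $\omega=(-1)^{s+1}$, ended with the vector
$$
d_s=0,\qquad d_r=\begin{cases}\gamma,&s<p,\\(p-1)\gamma,&s=p,\end{cases}\qquad\text{for } r\ne s.
$$
Model $s$ is the unique best model in $\mathsf F_s$. For $s<p$, the bounds (9) hold in $\mathsf F_s$ for every pair $(r,s)$ with $\bar r=s+1$. The bounds (10) hold in $\mathsf F_p$. So if $K<K_0$, every output is a failure in at least one of these $p$ environments.

By Lemma A.1, restricted to the event $\zeta=0$, the $p$ data laws are bounded below by a common measure of mass at least $(1-\eta)^2$. Summing the failure probabilities gives $p\delta\ge(1-\eta)^2$. This is impossible, because
$$
p\delta\le\max\{3\delta,1/2\}<1-2\eta.
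$$
Hence $K_{\rm sel}\ge K_0$, and likewise $\bar K_{\rm sel}\ge\bar K_0$. Since $p\ge\frac35\min\{h/2,3t^{1/4}\}$, the theorem follows from (11). ∎

### B.5 Proof of Theorem 4.3

**Part 1.** For each $r<s$, compute $\widehat\Delta(r,s)$ from (2) with $\beta=2(\delta-\delta_m)/m^2$, and set $\widehat\Delta(s,r)=-\widehat\Delta(r,s)$. Form a tournament with $s\to r$ when $\widehat\Delta(r,s)>0$, breaking ties arbitrarily.

With probability at least $1-(\delta-\delta_m)$, all the bounds in (2) hold. In that case $\Delta_t(r,s)>C_0\log(6t/\beta)\,\varepsilon(r,s)$ implies $s\to r$. An optimal lottery puts mass at most $\delta_m$ on $N^+(r^*)$, which proves the claim.

**Part 2.** Take a tournament $T$ with $\operatorname{val}(T)=\delta_m$, and choose $\eta\in(0,1/4]$ with $(1-\eta)^m\delta_m>\delta$. We build $m$ nearly indistinguishable environments. In environment $s$, model $s$ will be the best, and every output in $N^+(s)$ will be a failure.

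Let $\lambda=\lfloor t^{1/(4m)}\rfloor$, and take $t$ large enough that $\lambda\ge16/\eta^2$. Set $n_0=1$ and
$$
n_l=\lambda^{3m+l},\quad\gamma_l=\lambda^{l-3m}\quad(l\in[m]),\qquad\theta_r=\frac\eta{\sqrt{n_{r-1}}},\quad a_r=\frac{\gamma_r}{\theta_r}\quad(2\le r\le m).
$$
Then $n_m\le t$, $\gamma_m\le\eta$, and $a_2\le\dots\le a_m=1/(\eta\sqrt\lambda)\le1/4$.

*Epoch* $l$ consists of the periods $j$ with $n_{l-1}<t-j+1\le n_l$. In environment $s$, the losses during epoch $l$ are
$$
\ell(f_r,z_j)=\frac12+\begin{cases}\gamma_l,&r<l\text{ and }l\to r,\\-\gamma_l,&r<l\text{ and }r\to l,\\0,&r=l,\\a_r\xi_{j,r},&r>l.\end{cases}
$$
Here the $\xi_{j,r}$ are independent signs, with mean $-\theta_r$ if $r=s$ and mean $\theta_r$ otherwise. All losses equal $1/2$ for $j\le t-n_m$. End the environment with $d_s=0$ and $d_r=\gamma_{\max\{r,s\}}$ for $r\ne s$, so that $s$ is the unique best model.

Fix an arc $s\to r$, and put $l=\max\{r,s\}\ge2$ and $i=\min\{r,s\}$. In environment $s$, the gap $\Delta_j(r,s)$ equals $\gamma_l$ at time $t$ and throughout epoch $l$. In epochs $1,\dots,l-1$, the mean loss of model $l$ is $\frac12-\gamma_l$ if $l=s$, and $\frac12+\gamma_l$ if $l=r$. In those epochs the mean loss of model $i$ is within $\gamma_{l-1}$ of $\frac12$. Hence
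$$
\phi_{n_l}\le\gamma_{l-1}=\gamma_l/\lambda.
$$
The loss difference is deterministic in epoch $l$, and has variance at most $2a_l^2$ per period in epochs $1,\dots,l-1$. So $V_{n_l}\le2n_{l-1}a_l^2+1$. Using $n_l=\lambda n_{l-1}$ and $\gamma_ln_l\ge\lambda$,
$$
\varepsilon(r,s)\le\frac{\gamma_l}\lambda+\frac{\sqrt2\,\gamma_ln_{l-1}/\eta+2}{n_l}\le\Big(3+\frac{\sqrt2}\eta\Big)\frac{\gamma_l}\lambda\le\frac3{\eta\lambda}\,\Delta_t(r,s).
$$
If $K<\eta\lambda/3$, every output in $N^+(s)$ is therefore a failure in environment $s$.

On the event $\zeta=0$, the data are a function of the signs that does not depend on $s$. Each model $r\ge2$ contributes fewer than $n_{r-1}$ signs, with mean $\pm\theta_r$. Applying Lemma A.1 to these $m-1$ independent sequences shows that all $m$ data laws are bounded below by a common measure of mass at least $(1-\eta)^m$.

Let $\pi$ be the associated output measure $w$, normalized to have mass one. By (4), some $s$ has $\pi(N^+(s))\ge\delta_m$. The failure probability in environment $s$ is then at least $(1-\eta)^m\delta_m>\delta$. Thus $K_{\rm sel}\ge\eta\lambda/3$.

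**Part 3.** The upper bound is Theorem 4.1. For the lower bound, choose $\eta\in(0,1/4]$ with $(1-\eta)^2\delta_m>\delta$. Use the losses (8) with
$$
p=m,\qquad n=\lceil t^{2/3}\rceil,\qquad\theta=\eta/\sqrt n,\qquad\gamma=\theta/(4m).
$$
Since $m\gamma\le\eta$, they lie in $[0,1]$. In environment $s\in[m]$, take $\omega=(-1)^{s+1}$, and end with $d_s=0$ and $d_r=m\gamma$ for $r\ne s$. Two kinds of output are of interest.

- If $r>s$ and $r-s$ is odd, the gap $\Delta_j(r,s)$ takes only the values $(r-s)\gamma$, $(m-r+s)\gamma$ and $m\gamma$. Hence $\Delta_t-\phi_t\ge\gamma$, while $\psi_t\le2\sqrt n/t$.
- If $r<s$ and $s-r$ is even, the gap takes only the values $(s-r)\gamma$ and $m\gamma$ in the last $n$ periods. Hence $\Delta_t-\phi_n\ge2\gamma$, while $\psi_n\le2/n$.

Both kinds violate (5) whenever $K<\eta t^{1/3}/(16m)$, because this quantity is at most $\min\{\gamma t/(2\sqrt n),\gamma n\}$. Each index $r$ is of one of these kinds in exactly
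$$
\lfloor r/2\rfloor+\lfloor(m-r)/2\rfloor=(m-1)/2
$$
environments. As in Appendix B.4, summing the failure probabilities gives $m\delta\ge(1-\eta)^2(m-1)/2$. This contradicts the choice of $\eta$. ∎

## References

Anshelevich, E. and Postl, J. (2017). Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research* 58.

Baby, D., Tang, Y., Nguyen, H. D., Wang, Y.-X. and Pyati, R. (2025). Adaptive estimation and learning under temporal distribution shift. *ICML*. arXiv:2505.15803.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Annals of Statistics* 33.

Capponi, A., Huang, C., Sidaoui, J. A., Wang, K. and Zou, J. (2025). The nonstationarity-complexity tradeoff in return prediction. arXiv:2512.23596.

Chvátal, V. and Szemerédi, E. (1983). Short cycles in directed graphs. *Journal of Combinatorial Theory, Series B* 35.

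Han, E., Huang, C. and Wang, K. (2024). Model assessment and selection under temporal distribution shift. *ICML*. arXiv:2402.08672.

Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics* 50.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Kizilkaya, F. E., Kalayci, Y. H., Kempe, D. and Micha, E. (2026). The percentile distortion of asymmetric maximal lotteries and the surprising equivalence to the Caccetta–Häggkvist conjecture. arXiv:2612.20914.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*. arXiv:2305.02252.

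McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. *Econometrica* 21.
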